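# A SHARP MIXING CRITERION FOR LARGE DEVIATIONS OF EMPIRICAL ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic optimization problem with stationary ergodic observations and with loss functions lying in a compact set of continuous functions. Knopov and Kasitskaya bounded the large deviations of its empirical estimates under the first hypermixing hypothesis (H-1), a Hölder inequality for separated blocks of observations. We let the exponent in this inequality depend on both the number of blocks and their distance, and find the condition on the exponents that is necessary and sufficient for the inequality to guarantee exponential convergence. When only two blocks are controlled, it is a Dini condition. We also prove that the second hypermixing hypothesis (H-2), without (H-1), gives the full large deviation principle for the empirical function. This yields the exact decay rate for the minimal value at all but countably many deviation levels. An example shows that under (H-1) alone the exact rate need not exist.

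*AMS Mathematics Subject Classification.* 60F10, 60G10, 90C15.

*Key words and phrases.* Large deviations, empirical estimates, hypermixing, hypercontractivity.

Let $\{\xi_i,\ i\in\mathbb Z\}$ be a strictly stationary ergodic sequence with values in a measurable space $Y$, and let $X$ be a compact subset of a Banach space. We want to minimize

$$F(x)=Ef(x,\xi_0),\qquad x\in X. \tag{1}$$

Only $\xi_1,\dots,\xi_n$ are observed, so $F$ is replaced by

$$F_n(x)=\frac1n\sum_{i=1}^n f(x,\xi_i),\qquad x\in X. \tag{2}$$

Throughout, $f$ is measurable in its second argument and, as in [1], all functions $f(\cdot,y)$ belong to one compact convex set $K\subset C(X)$. Thus $F,F_n\in K$. Put $v^*=\min F$, and let $X^*$ be the set of minimum points of $F$. It may contain more than one point.

For independent observations, large deviations in this problem were studied in [2]. Knopov and Kasitskaya [1] obtained upper bounds under hypothesis (H-1), using for the minimizers a uniqueness assumption and a growth condition. Later developments are presented in [3]. Another approach [4] puts assumptions directly on the limiting logarithmic moment generating function.

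Our aim is to determine how much mixing such bounds require and when they are exact. The main result is Theorem 5. Theorem 6 shows that its hypothesis on the mixing exponents cannot be weakened, and Theorem 7 shows that (H-1) does not give exactness.

We first recall what is needed from the literature. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. For functions, $\|\cdot\|$ is the supremum norm.

**Definition 1** [5, 6]. Random variables $\eta_1,\dots,\eta_p$ are *$l$-separated* if each $\eta_j$ is a function of $\{\xi_i,\ m_j\le i\le k_j\}$ and $m_j-k_{j-1}\ge l$ for $j\geq 2$. The two *hypermixing* hypotheses require, for all sufficiently large $l$ and all $l$-separated variables,

$$E|\eta_1\cdots\eta_p|\le\prod_{j=1}^p\|\eta_j\|_{\alpha(l)}\quad\text{for all }p\ge2, \tag{H-1}$$

$$|E\eta_1\eta_2-E\eta_1E\eta_2|\le\gamma(l)\|\eta_1\|_{\beta(l)}\|\eta_2\|_{\beta(l)}. \tag{H-2}$$

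Here $\alpha,\beta\ge1$ and $\gamma\in[0,1]$ are non-increasing, $\alpha(l)\to1$, $\gamma(l)\to0$, and $l(\beta(l)-1)$ is bounded.

The large deviation principle of Chiyonobu and Kusuoka [5, 6] uses both hypotheses. For bounded $\mathbb R^d$-valued sequences, [7, Section 6.4] derives it from an inequality of type (H-2) under the stronger requirement that $l(\ln l)^{1+\delta}(\beta(l)-1)$ be bounded for some $\delta>0$. Other sufficient conditions, in terms of hyperexponential mixing rates or decoupling inequalities, are given in [8, 9].

For a bounded measurable function $g$ on $Y$ put

$$\lambda_n(g)=\frac1n\ln E\exp\sum_{i=1}^ng(\xi_i),\qquad \lambda(g)=\limsup_{n\to\infty}\lambda_n(g).$$

For a finite signed measure $Q$ on $X$ and $z\in K$ put

$$\Lambda(Q)=\lambda\Big(\int_X f(x,\cdot)\,Q(dx)\Big),\qquad I(z)=\sup_Q\Big\{\int_X z\,dQ-\Lambda(Q)\Big\}.$$

The function $I$ is nonnegative, convex and lower semicontinuous. Under (H-1) it is the rate function of [1], translated by $F$.

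**Theorem 1** [7, Theorem 4.5.3]. *For every closed $A\subset K$,*

$$\limsup_{n\to\infty}\frac1n\ln P\{F_n\in A\}\le-\inf_AI.$$

This bound needs no mixing, but without mixing its right-hand side may be zero even when $F\notin A$.

**Theorem 2** [10, Theorem 1(i)]. *Let $W_1,\dots,W_p$ be jointly Gaussian centered vectors, and let $\alpha\ge 1$. Suppose that $\operatorname{Var}\sum_j\langle u_j,W_j\rangle\le\alpha\sum_j\operatorname{Var}\langle u_j,W_j\rangle$ for all vectors $u_j$. Then $E\prod_j g_j(W_j)\le\prod_j\|g_j(W_j)\|_\alpha$ for all measurable $g_j\ge0$.*

We now introduce the condition that replaces (H-1).

**Definition 2.** A *profile* is a function $\alpha(p,l)\in[1,p]$ of integers $p\ge2$, $l\ge1$ that is non-decreasing in $p$ and non-increasing in $l$. The sequence $\{\xi_i\}$ *obeys* the profile with constant $C\ge1$ if, for all $p,l$ and all $l$-separated variables,

$$E|\eta_1\cdots\eta_p|\le C^{p-1}\prod_{j=1}^p\|\eta_j\|_{\alpha(p,l)}. \tag{3}$$

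Define

$$M(l)=\sup_{n\ge1}\ \min\prod_{i=0}^{r-1}\alpha(p_i,l_i),\qquad M=M(1).$$

The minimum is over all chains with $r\ge1$, $p_i\ge2$, $l_0=l$, $l_{i+1}=p_il_i$ and $l_r\ge n$.

By Hölder's inequality, the value $\alpha(p,l)=p$ imposes no restriction. By truncation and martingale convergence, it suffices to check (3) for bounded variables depending on finite blocks. Clearly $M(l)\le M\le lM(l)$. Our condition is $M<\infty$, and it covers the following cases.

*Hypothesis (H-1).* Take $C=1$, with $\alpha(p,l)=\min\{p,\alpha(l)\}$ for large $l$ and $\alpha(p,l)=p$ otherwise. Chains of one step give $M(l)\le\alpha(l)\to1$.

*Two blocks only.* Take $\alpha(2,l)=a(l)$ with non-increasing $a(l)\in[1,2]$, and $\alpha(p,l)=p$ for $p\ge3$. Then $M<\infty$ if and only if

$$\sum_{l=1}^\infty\frac{a(l)-1}{l}<\infty, \tag{4}$$

and in that case $M(l)\to1$. Indeed, $M(l)\le\prod_{k\ge0}a(2^kl)$. Conversely, each step of a chain satisfies

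$$\ln\alpha(p_i,l_i)\ge\log_2p_i\cdot\ln a(l_i)\ge\sum_{l_i\le j<l_{i+1}}\log_2(1+1/j)\ln a(j).$$

*Hypothesis (H-2).* It gives the two-block profile with $C=2$ and $a(l)=\min\{2,\beta(l)\}$ for large $l$. Condition (4) holds, so $M(l)\to1$.

**Theorem 3.** *Suppose that $\{\xi_i\}$ obeys a profile with $M<\infty$, and let $g$ be bounded and measurable.*

*(a) If $Eg(\xi_0)=0$, then $\inf_{t>0}\lambda(tg)/t\le0$.*

*(b) If $C=1$, then $\lambda_n(g)\le\lambda_1(\kappa g)/\kappa$ for every $n$, where $\kappa=6M^2$.*

*(c) If $M(l)\to1$, then $\lambda_n(g)$ converges.*

Under (H-1), statement (c) is in [1], and comparisons like (b) are in [7, Section 6.4]. We use Cantor-type blocks, a device employed for strong mixing in [11].

*Proof.* Splitting the variables into two groups and applying (3) twice, we see that (3) holds for any $p'\le2p$ variables with exponent $\alpha(p,l)^2$ and constant $C^{p'-1}$.

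Fix $l$, an integer $m\ge4l$, and $n$. Choose a chain with $l_0=l$, $l_r\ge n$ and product at most $M(l)$. Put $m_i=2^iml_i/l$, so that $m_0=m$ and $m_{i+1}=2p_im_i$. For $0\le i<r$, call the intervals $(tm_i,(t+1)m_i]$, $t\in\mathbb Z$, *cells of rank $i$*. Delete the last $l_i$ points of every cell of rank $i$. The remaining set $D$ is periodic, and its density $\delta$ satisfies

$$1-\delta\le\sum_i l_i/m_i\le2l/m\le1/2.$$

The remaining parts of distinct cells of rank $i$ are $l_i$-separated. A cell of rank $i+1$ consists of $2p_i$ cells of rank $i$. The interval $J=\{1,\dots,n\}$ meets at most $p_{r-1}+1\le2p_{r-1}$ cells of rank $r-1$. Apply the inequality of the first paragraph successively at ranks $r-1,\dots,0$. The exponents multiply, and each splitting into $p'$ parts costs at most $C^{p'-1}$. With $\sigma=M(l)^2$ we obtain

$$E\exp\sum_{i\in J\cap D}g(\xi_i)\le C^{N}\prod_B\Big\|\exp\sum_{i\in B\cap J\cap D}g(\xi_i)\Big\|_\sigma. \tag{5}$$

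Here $B$ runs over the $N$ cells of rank $0$ that meet $J$, and $n/m\le N\le n/m+2$. The same holds for every translate of the construction.

By averaging, some translate deletes at most $2ln/m$ points of $J$. Restoring them on the left of (5) costs at most $2ln\|g\|/m$ in the logarithm. Completing the cells on the right costs at most $(2ln/m+2m)\|g\|$. Dividing by $n$ and letting $n\to\infty$ gives

$$\lambda(g)\le\frac{\lambda_m(\sigma g)}{\sigma}+\frac{4l\|g\|+\ln C}{m}. \tag{6}$$

For (a), apply (6) with $l=1$ to $tg$, where $t=\tau/m$ and $\tau>0$:

$$\frac{\lambda(tg)}t\le\frac1{\sigma\tau}\ln E\exp\Big\{\frac{\sigma\tau}m\sum_{i=1}^mg(\xi_i)\Big\}+\frac{4\|g\|}m+\frac{\ln C}\tau.$$

By the ergodic theorem, the first term tends to zero as $m\to\infty$. Then let $\tau\to\infty$.

For (b), take $l=1$ and $m=4$. Each cell of rank $0$ contains at most three points of $D$. Hence (5), applied to $g/\delta$, and Hölder's inequality give

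$$\ln E\exp\Big\{\frac1\delta\sum_{i\in J\cap D}g(\xi_i)\Big\}\le|J\cap D|\,\ln\|e^{g(\xi_0)/\delta}\|_{3M^2}.$$

The average of the sums in braces over all translates of $D$ is $\sum_{i\in J}g(\xi_i)$, and the average of $|J\cap D|$ is $\delta n$. Since the map $\eta\mapsto\ln Ee^\eta$ is convex,

$$\lambda_n(g)\le\ln\|e^{g(\xi_0)}\|_{3M^2/\delta}\le\ln\|e^{g(\xi_0)}\|_\kappa=\lambda_1(\kappa g)/\kappa.$$

For (c), note that $|\lambda_m(\sigma g)/\sigma-\lambda_m(g)|\le2(\sigma-1)\|g\|$. Hence (6) gives

$$\lambda(g)\le\liminf_{m\to\infty}\lambda_m(g)+2(M(l)^2-1)\|g\|.$$

Let $l\to\infty$. The theorem is proved.

**Theorem 4.** *Suppose that (H-2) holds. Then, for every relatively open $G\subset K$,*

$$\liminf_{n\to\infty}\frac1n\ln P\{F_n\in G\}\ge-\inf_GI.$$

*Together with Theorem 1, this is the full large deviation principle for $F_n$.*

The midpoint argument below is standard in the Ruelle–Lanford method (see [7, 9]). The new point is that Theorem 3 makes (H-1) unnecessary.

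*Proof.* Fix $x_1,\dots,x_d\in X$ and put $V_n=(F_n(x_1),\dots,F_n(x_d))$. Use the maximum norm on $\mathbb R^d$, and choose $b$ with $|V_n|\le b$. The function

$$L(u)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Big(-\frac1n\ln P\{|V_n-u|<\delta\}\Big)$$

is nonnegative, lower semicontinuous, and infinite for $|u|>b$.

We show that $L$ is convex. Let $L(u),L(v)<\infty$, fix $\delta>0$ and $\varepsilon\in(0,1)$, and put $m=\lfloor(1-\varepsilon)n/2\rfloor$. Let $A$ be the event that the mean vector of the first $m$ observations is within $\delta$ of $u$. Let $B$ be the event that the mean vector of the last $m$ of the $n$ observations is within $\delta$ of $v$. These events are $l$-separated with $l=n-2m+1\ge\varepsilon n$.

For large $n$ we have $P(A)P(B)\ge e^{-cm}$, where $c=L(u)+L(v)+1$. By (H-2),

$$P(A\cap B)\ge P(A)P(B)\big(1-\gamma(l)e^{cm(\beta(l)-1)}\big).$$

The quantity $m(\beta(l)-1)$ is bounded and $\gamma(l)\to0$, so the last factor tends to $1$. On $A\cap B$ we have $|V_n-(u+v)/2|<\delta+3b\varepsilon$ for large $n$. Letting $n\to\infty$ and then $\delta,\varepsilon\to0$, we get $L((u+v)/2)\le(L(u)+L(v))/2$. Lower semicontinuity now gives convexity.

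By Theorem 3(c), the finite convex function

$$\Lambda_d(t)=\lim_{n\to\infty}\frac1n\ln Ee^{n\langle t,V_n\rangle}$$

exists. Let $t$ be a point of differentiability and put $u=\nabla\Lambda_d(t)$. Tilt $P$ by the density proportional to $e^{n\langle t,V_n\rangle}$. The limiting logarithmic moment generating function becomes $\Lambda_d(t+\cdot)-\Lambda_d(t)$. By the exponential Chebyshev inequality, $V_n\to u$ in the tilted probability. Changing the measure back yields $L(u)\le\langle t,u\rangle-\Lambda_d(t)$.

Thus the convex conjugate $L^*$ satisfies $L^*\ge\Lambda_d$ on a dense set. Both functions are finite and convex, so the inequality holds everywhere. Consequently $L=L^{**}\le\Lambda_d^*$, and

$$L(z(x_1),\dots,z(x_d))\le I(z),\qquad z\in K.$$

Finally, let $z\in G$. Since $K$ is equicontinuous, there are points $x_1,\dots,x_d$ and $\delta>0$ such that $G$ contains every $z'\in K$ with $\max_i|z'(x_i)-z(x_i)|<\delta$. Hence the lower limit in the theorem is at least $-I(z)$. The theorem is proved.

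We return to problems (1) and (2). For $\varepsilon>0$ and a nonempty closed set $Z\subset X$ put

$$R(\varepsilon)=\inf\{I(z):z\in K,\ |\min_Xz-v^*|\ge\varepsilon\},$$

$$S(Z)=\inf\{I(z):z\in K,\ \min_Zz=\min_Xz\},$$

with $\inf\emptyset=\infty$.

**Theorem 5.** *Suppose that $\{\xi_i\}$ obeys a profile with $M<\infty$. This is so under (H-1), under (H-2), and under a two-block inequality satisfying (4).*

*(a) For every $\varepsilon>0$ and every nonempty closed $Z$ disjoint from $X^*$,*

$$\limsup_{n\to\infty}\frac1n\ln P\{|\min_XF_n-v^*|\ge\varepsilon\}\le-R(\varepsilon)<0, \tag{7}$$

$$\limsup_{n\to\infty}\frac1n\ln P\{F_n\text{ has a minimum point in }Z\}\le-S(Z)<0. \tag{8}$$

*(b) Suppose that $C=1$, and put $\kappa=6M^2$. Then $I\ge I_0/\kappa$, where $I_0$ is the function $I$ for independent observations with the same marginal law. Moreover, for all $n$,*

$$P\{\|F_n-F\|\ge\varepsilon\}\le2|X_\varepsilon|\exp\Big\{-\frac{n\varepsilon^2}{8\kappa b^2}\Big\}.$$

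*Here $b>0$ is a bound for $\|z-F\|$ on $K$, and $X_\varepsilon$ is any finite set such that $\|z-F\|\le\max_{X_\varepsilon}|z-F|+\varepsilon/2$ for all $z\in K$.*

*(c) Suppose that (H-2) holds. For all but countably many $\varepsilon$, the limit in (7) exists and equals $-R(\varepsilon)$. The exponent $S(Z)$ is exact for approximate minimizers:*

$$\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\frac1n\ln P\{\min_ZF_n\le\min_XF_n+\delta\}=-S(Z),$$

*and the same holds with $\limsup$. If, in addition, every $z\in K$ with $I(z)<\infty$ has a single minimum point, then any measurable minimizers $x_n$ of $F_n$ satisfy the large deviation principle with rate function $x\mapsto S(\{x\})$.*

*Proof.* (a) Let $z\ne F$. Choose $x$ and a sign such that $\Delta=\pm(z(x)-F(x))>0$, and put $g=\pm(f(x,\cdot)-F(x))$. By Theorem 3(a),

$$I(z)\ge\sup_{t>0}\{t\Delta-\lambda(tg)\}>0.$$

The sets defining $R(\varepsilon)$ and $S(Z)$ are compact and do not contain $F$. By lower semicontinuity, both infima are positive. Theorem 1 gives (7) and (8).

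(b) Theorem 3(b) gives $\Lambda(Q)\le\Lambda_0(\kappa Q)/\kappa$, where $\Lambda_0$ corresponds to independent observations. Taking conjugates proves the first claim. For $g=\pm(f(x,\cdot)-F(x))$, Theorem 3(b) and Hoeffding's lemma give $\lambda_n(tg)\le\kappa t^2b^2/2$. Apply Chebyshev's inequality at level $\varepsilon/2$ and sum over $x\in X_\varepsilon$.

(c) Apply Theorem 4 to the open set $\{|\min z-v^*|>\varepsilon\}$. The lower limit corresponding to (7) is then at least $-R(\varepsilon+)$. Since $R$ is monotone, $R(\varepsilon+)=R(\varepsilon)$ outside a countable set.

The functional $\Psi(z)=\min_Zz-\min_Xz$ is continuous. Theorem 4, applied to $\{\Psi<\delta\}$, bounds the lower limit from below by $-S(Z)$. Theorem 1 bounds the upper limit from above by $-\inf\{I(z):\Psi(z)\le\delta\}$. By compactness and lower semicontinuity, this tends to $-S(Z)$ as $\delta\downarrow0$.

For the last claim, the upper bound follows from Theorem 1, since $S(Z)=\inf_{x\in Z}S(\{x\})$ for every closed $Z$. If the only minimum point of $z$ lies in an open set $O$, then all minimum points of all nearby functions lie in $O$. Theorem 4 therefore gives the lower bound. The theorem is proved.

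Let us compare this with [1, Theorem 4], whose exponent is

$$R_0(\varepsilon)=\inf\{I(z):z\in K,\ \|z-F\|\ge\varepsilon\}.$$

We have $R(\varepsilon)\ge R_0(\varepsilon)$, and $S(Z)\ge R_0(\varepsilon)$ for $Z=\{F\ge v^*+2\varepsilon\}$. The growth condition in [1] serves to place distant minimizers in this set $Z$, and minimization over a ball is handled in the same way. So those estimates are recovered under a weaker hypothesis.

The gain in the exponent can be infinite. For $f(x,y)=f_0(x)+y$ with independent symmetric observations $\pm1$, we have $S(Z)=\infty$ for every closed $Z$ disjoint from $X^*$, while $R_0(\varepsilon)<\infty$ for $\varepsilon\le1$.

Next we show that the condition $M<\infty$ is necessary. The assertion concerns profiles: an individual sequence may converge exponentially for other reasons.

**Theorem 6.** *Let $\alpha$ be any profile with $M=\infty$. There is a stationary ergodic sequence with values in $\{0,1\}$ that obeys $\alpha$ with $C=1$ and has the following property. For $X=[0,1]$ and $f(x,y)=(x-y)^2$ we have $X^*=\{1/2\}$ and $v^*=1/4$, but the minimizer $x_n$ of $F_n$ satisfies*

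$$\lim_{n\to\infty}\frac1n\ln P\{x_n\ge1-\delta,\ \min_XF_n\le\delta\}=0\qquad\text{for every }\delta>0.$$

*Thus a profile guarantees exponential convergence if and only if $M<\infty$. For two-block inequalities the exact condition is (4).*

Series of type (4) are classical for $\rho$-mixing, where Gaussian examples show their sharpness [12, 13]. The phase argument below comes from Helson and Sarason [14]. Here we must control every number of blocks at once.

*Proof.* Put $A(s,k)=\ln\alpha(2^s,2^k)$. For $N\ge1$, let $d(N)$ be the minimum of $\sum_{i<r}A(s_i,k_i)$ over chains with $k_0=0$, $s_i\ge1$, $k_{i+1}=k_i+s_i$ and $k_r\ge N$. The function $d$ is non-decreasing, and $d(N)\to\infty$ because $M=\infty$. Appending steps of length $s$ to a chain gives

$$d(N+t)-d(N)\le\lceil t/s\rceil A(s,k)\qquad\text{for }N\ge k. \tag{9}$$

Put $c=1/300$ and

$$c_k=c\,2^{-j}\big(d(2^{j+2})-d(2^{j+1})\big),\qquad 2^j\le k<2^{j+1},\quad j\ge0.$$

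Then $\sum_k c_k=\infty$. Also $0\le c_k\le2c$, because $A(1,0)\le\ln2$. Define polynomials

$$T_k(u)=2^{-k}\sum_{j=1}^{2^k}u^j,\qquad H_N(u)=\prod_{k=1}^N(1+c_kT_k(u)).$$

The coefficients of $H_N$ are nonnegative and non-decreasing in $N$. The $\ell^2$ norm of the coefficients of $H_N-H_{N-1}$ is at most $(1+2c)^N2^{-N/2}$. Hence they converge in $\ell^2$ to a sequence $h_j\ge0$ with $h_0=1$ and $\sum_j h_j=\prod_k(1+c_k)=\infty$.

Let $w_i$ be independent standard normal variables, and put

$$\zeta_i=\sum_{j\ge0}h_jw_{i-j},\qquad\xi_i=\mathbf 1\{\zeta_i>0\}.$$

These sequences are stationary and ergodic. By Theorem 2, inequality (3) with $C=1$ will follow once we show that

$$\operatorname{Var}\sum_{j=1}^p\eta_j\le\alpha(p,l)\sum_{j=1}^p\operatorname{Var}\eta_j \tag{10}$$

for $l$-separated finite linear combinations $\eta_j$ of the $\zeta_i$. Covariances converge as $N\to\infty$, so it suffices to prove (10) for the spectral density $|H_N(e^{i\theta})|^2$.

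Put $s=\lfloor\log_2p\rfloor$, $L=\lceil\log_2l\rceil$ and $A=A(s,L)$. Then $e^A\le\alpha(p,l)$. Divide the factors of $H_N$ into three groups. The *low* factors are those with $k\le L-2$; their product $V$ has degree less than $l$. Every other $k$ lies in a block $[2^j,2^{j+1})$ with $2^{j+1}\ge L$. Call it *middle* if $2^{j+1}<s$ and *high* otherwise. By (9),

$$\sum_{k\text{ middle}}c_k\le2cA,\qquad\max_{k\text{ high}}c_k\le\frac{4cA}s. \tag{11}$$

For the first bound, the sum over the middle blocks telescopes to $c$ times an increment of $d$ over an interval of length less than $2s$.

Let $W$ be the product of the high factors. For $0<|\theta|\le\pi$,

$$|\operatorname{Im}T_k(e^{i\theta})|\le\min\Big\{2^k|\theta|,\frac{\pi}{2^k|\theta|}\Big\},$$

and the sum of these bounds over $k$ is less than $8$. Since $|\arg(1+c_kT_k)|\le2c_k|\operatorname{Im}T_k|$, it follows that $|\arg W|\le64cA/s$ on the unit circle.

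First consider the spectral density $|VW|^2$. Two $l$-separated linear forms correspond to trigonometric polynomials $u_1,u_2$ such that all frequencies of $\bar u_1u_2$ are at least $l$. Then $\bar u_1u_2|V|^2W^2$ has only positive frequencies, so its integral is zero. Therefore

$$\Big|\int\bar u_1u_2|VW|^2d\theta\Big|=\Big|\int\bar u_1u_2|VW|^2\big(1-e^{2i\arg W}\big)d\theta\Big|.$$

By the Cauchy–Schwarz inequality, the correlation of the two forms is at most $\rho=128cA/s$ in absolute value. So the variance of their sum is at most $1+\rho$ times the sum of their variances. Halving the family of $p$ forms at most $2s$ times, we obtain (10) for this density with constant $(1+\rho)^{2s}\le e^{256cA}$.

A middle factor multiplies the density by a function with values in $[(1-c_k)^2,(1+c_k)^2]$. Restoring all of them multiplies the constant by at most $\exp(6\sum_{\text{middle}}c_k)\le e^{12cA}$. Since $268c<1$, this proves (10).

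It remains to estimate the deviations. We have $x_n=n^{-1}\sum_{i=1}^n\xi_i$ and $\min F_n=x_n(1-x_n)$. Put $\Sigma_n=\sum_{j\le n}h_j$, which tends to infinity. Let $P_n'$ be the measure under which the variables $w_i$, $-n<i\le n$, are shifted by $\Sigma_n^{-1/2}$. Its relative entropy with respect to $P$ is $n/\Sigma_n$.

Under $P_n'$, each of $\zeta_1,\dots,\zeta_n$ has unchanged variance and mean at least $\Sigma_n^{1/2}$. Hence the event $B_n=\{x_n\ge1-\delta\}$ satisfies $P_n'(B_n)\to1$. The entropy inequality

$$P_n'(B_n)\ln\frac1{P(B_n)}\le\frac n{\Sigma_n}+\ln2$$

gives $\ln P(B_n)=o(n)$. On $B_n$ we also have $\min F_n\le\delta$. The theorem is proved.

Finally, (H-2) cannot be replaced by (H-1) in Theorems 4 and 5(c). Failures of the large deviation principle under other mixing conditions were found in [8, 15].

**Theorem 7.** *There is a stationary ergodic sequence with values in $\{0,1,2\}$ that satisfies (H-1) and has the following property. For $X=\{1,2\}$ and $f(x,y)=x\mathbf 1\{y=x\}$, problem (1) has a unique solution, and for every $\varepsilon\in(1/4,2/5)$,*

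$$-\infty=\liminf_{n\to\infty}\frac1n\ln P\{|\min_XF_n-v^*|\ge\varepsilon\}<\limsup_{n\to\infty}\frac1n\ln P\{|\min_XF_n-v^*|\ge\varepsilon\}.$$

*Proof.* We construct the sequence, show that the limit does not exist, and then verify (H-1).

*Construction.* Put $r_0=2$ and $r_{k+1}=r_k^3$. Let $\Delta(r)=1$ for $r\le2$, and $\Delta(r)=r_k^2$ for $r_k<r\le r_{k+1}$. Then $\Delta$ is non-decreasing and $\Delta(r)\le r^2$.

A *run* in a word is a maximal interval filled with one nonzero letter. Call a finite or left-infinite word *admissible* if any two of its runs, the shorter having length $r$, are separated by at least

- $40r^2$ positions when they carry the same letter;
- $\Delta(r)$ positions when they carry different letters.

Subwords of admissible words are admissible, and appending $0$ preserves admissibility.

Let $U_t$ be independent, equal to $1$ and to $2$ with probability $1/10$ each, and to $0$ otherwise. Given an admissible past, output $U_t$ at time $t$ if the word stays admissible, and output $0$ otherwise. Write $P_u$ for the law of the outputs at times $1,2,\dots$ after the past $u$. Write $P_0$ when the past consists of zeros.

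Put $\nu(s)=\lceil\sqrt{s/41}\,\rceil$. Call a time $\tau$ *free* if, for every $s\ge1$, the sequence $U$ has a zero among the $\nu(s)$ positions ending at $\tau+s$. In that case $U_{\tau+1}=0$. Moreover, a nonzero stretch of length $\rho$ ending at $\tau+s$ satisfies $s-\rho>40\rho^2$, so it cannot conflict with a run ending at or before $\tau$. Hence the outputs after a free time do not depend on the earlier outputs.

By Harris's inequality for decreasing events, a given time is free with probability at least

$$c_0=\prod_{s\geq1}(1-5^{-\nu(s)})>0.$$

Put $L=\lfloor\sqrt l\rfloor$ and consider the times $0,L,\dots,(L-1)L$. Their requirements with $s\le L$ are independent. So the probability that $[0,l-1]$ contains no free time is at most

$$\varphi(l)=(1-c_0)^L+L\sum_{s>L}5^{-\nu(s)},$$

which decreases faster than any power of $l$.

In particular, almost surely there are free times arbitrarily far in the past. The outputs started from a zero past at time $-N$ therefore stabilize as $N\to\infty$. Their limit $\{\xi_t\}$ is stationary, ergodic, admissible, adapted to $U$ and symmetric in the letters $1,2$. Its conditional law given the past $u$ is $P_u$.

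Suppose that for every $s\ge1$ the sequence $U$ has a zero among the $\nu(s)$ positions beginning at $1-s$. Then the past up to time $0$ restricts nothing. This event has probability at least $c_0$ and is independent of $U_1,U_2,\dots$. Consequently, on events determined by $\xi_1,\xi_2,\dots$,

$$P\ge c_0P_0. \tag{12}$$

*The limit does not exist.* We have $F(1)=P\{\xi_0=1\}\in(0,1/10]$ and $F(2)=2F(1)$. So the solution is unique and $v^*\le1/10$.

Let $n=r_k^2$. The word $\xi_1\dots\xi_n$ cannot contain runs of both letters longer than $r_k$, since they would be separated by at least $n$ positions. So all runs of one of the letters have length at most $\sqrt n$. At most $1+n/(40\cdot4^j)$ of them have length in $[2^j,2^{j+1})$. This letter therefore occurs at most

$$\sum_{2^j\le\sqrt n}2^{j+1}\Big(1+\frac n{40\cdot4^j}\Big)\le4\sqrt n+\frac n{10}$$

times. For large $k$ it follows that $0\le\min F_n\le1/4$, and the deviation has probability zero.

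Now let $r=r_{k+1}$ and $n=2r+r_k^2$. The word consisting of $r$ ones, $r_k^2$ zeros and $r$ twos is admissible. By (12) its probability is at least $c_010^{-n}$. For this word $\min F_n=r/n\to1/2$. Hence the upper limit is at least $-\ln10$.

*Conditional densities.* Fix an admissible past $u$ and a finite word $w$ with $P_u(w)>0$. Each nonzero letter of $w$ has conditional probability $1/10$ under both $P_u$ and $P_0$. Each zero has conditional probability in $[4/5,1]$. Thus

$$P_u(w)/P_0(w)\le(5/4)^{N},$$

where $N$ counts the times $t$ with $w_t=0$ at which some letter is forbidden only because of $u$.

Let $e+1$ be the position of the first zero of $w$, and let $t=e+s$, $s\ge2$, be a counted time. The forbidden letter would create a run of some length $\rho$ that conflicts with a run beginning at or before time $0$. The latter ends at or before $e$. Hence $s-\rho<40\rho^2$, and so $\rho\ge\nu(s)$. Therefore the zero at $e+s$ is preceded by $\nu(s)-1$ nonzero letters.

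For different counted times these nonzero stretches are disjoint. Also, $e+1$ is a stopping time, and each output is nonzero with conditional probability at most $1/5$. Expanding $y^N$ as a sum over sets of counted times, we find that for $y\ge1$ its $P_0$-mean is at most

$$\prod_{s\ge1}\big(1+(y-1)5^{1-\nu(s)}\big)<\infty.$$

Together with (12), this shows that for every finite $q$ the densities of $P_u$ with respect to $P$ on finite blocks are bounded in $L^q(P)$, uniformly in $u$ and in the block.

For $q\ge2$, let $\theta_q(l)$ be the supremum of $\|dP_u/dP-1\|_q$ over all $u$ and all finite blocks in $[l,\infty)$. Coupling through a free time bounds the corresponding $L^1$ norm by $2\varphi(l)$. Interpolation between $L^1$ and $L^{2q}$ gives $\theta_q(l)\le C_q\varphi(l)^{1/(2q-1)}$. Hence

$$\Theta_q(l):=\sum_{k\ge1}\theta_q(kl)\to0\qquad\text{as }l\to\infty. \tag{13}$$

*Hypothesis (H-1).* We use the duality between Hölder-type inequalities and entropy (see [16]). Let $W_1,\dots,W_p$ be finite $l$-separated blocks of $\xi$, with laws $P^{(j)}$. Let $\eta_j=\eta_j(W_j)\ge0$ satisfy $J=E\prod_j\eta_j>0$. Define $d\tilde P=J^{-1}\prod_j\eta_j\,dP$, with expectation $\tilde E$.

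Let $\mathcal H_i$ be the $\tilde P$-mean of the relative entropy of the $\tilde P$-conditional law of $W_i$ given $W_1,\dots,W_{i-1}$, taken with respect to the $P$-conditional law. By the chain rule,

$$\mathcal H:=\sum_i\mathcal H_i=\sum_j\tilde E\ln\eta_j-\ln J. \tag{14}$$

For $0\le i<j$, let $G_{ij}$ be the density with respect to $P^{(j)}$ of the $P$-conditional law of $W_j$ given $W_1,\dots,W_i$. Thus $G_{0j}=1$, and $\|G_{ij}-1\|_q\le\theta_q((j-i)l)$ for $i\ge1$. Put $D_j=\tilde EG_{j-1,j}$, where the average is over the conditioning variables.

The function $G_{i-1,j}$ is the $P$-conditional average of $G_{ij}$ over $W_i$. So $\tilde E(G_{ij}-G_{i-1,j})$ is the $\tilde P$-mean of the integral of $G_{ij}-1$ against the difference of the two conditional laws of $W_i$. Pinsker's inequality gives

$$\|\tilde E(G_{ij}-G_{i-1,j})\|_q\le\theta_q((j-i)l)\sqrt{2\mathcal H_i}.$$

Summing over $i<j$ and using Young's convolution inequality, we get

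$$\sum_j\|D_j-1\|_q^2\le2\Theta_q(l)^2\mathcal H.$$

The function $t\mapsto\|1+t(D_j-1)\|_q^2$ has zero derivative at $0$, and its second derivative is at most $2(q-1)\|D_j-1\|_q^2$. Therefore $\|D_j\|_q^2\le1+(q-1)\|D_j-1\|_q^2$, and

$$\sum_j\ln\|D_j\|_q\le(q-1)\Theta_q(l)^2\mathcal H. \tag{15}$$

By joint convexity, the relative entropy of the $\tilde P$-law of $W_j$ with respect to $D_jP^{(j)}$ is at most $\mathcal H_j$. Put $q'=q/(q-1)$. The entropy inequality and Hölder's inequality yield

$$q'\tilde E\ln\eta_j\le\mathcal H_j+\ln\int\eta_j^{q'}D_j\,dP^{(j)}\le\mathcal H_j+q'\ln\|\eta_j\|_{(q')^2}+\ln\|D_j\|_q.$$

Sum over $j$ and use (14) and (15):

$$q'\ln J\le q'\sum_j\ln\|\eta_j\|_{(q')^2}+\Big((q-1)\Theta_q(l)^2-\frac1{q-1}\Big)\mathcal H.$$

By (13), the last term is nonpositive once $l$ exceeds a number depending only on $q$. For such $l$, the inequality in (H-1) holds for all $p$ with exponent $(q')^2$. This exponent tends to $1$ as $q\to\infty$. The theorem is proved.

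**Bibliography**

1. Knopov, P.S. and Kasitskaya, E.J., *On large deviations in estimation problem with dependent observations*, Theory Stoch. Process. 11 (27), no. 3–4, 97–103, 2005.
2. Kaniovski, Yu.M., King, A.J. and Wets, R.J-B., *Probabilistic bounds (via large deviations) for the solutions of stochastic programming problems*, Ann. Oper. Res. 56, 189–208, 1995.
3. Knopov, P., Ermolieva, T. and Kasitskaya, E., *On the consistency and large deviations of the method of empirical means in stochastic programming problems*, in: Theory, Algorithms, and Experiments in Applied Optimization, Springer, Cham, 151–170, 2025.
4. Homem-de-Mello, T., *On rates of convergence for stochastic optimization problems under non-independent and identically distributed sampling*, SIAM J. Optim. 19, 524–551, 2008.
5. Chiyonobu, T. and Kusuoka, S., *The large deviation principle for hypermixing processes*, Probab. Theory Related Fields 78, 627–649, 1988.
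6. Deuschel, J.-D. and Stroock, D.W., *Large Deviations*, Academic Press, Boston, 1989.
7. Dembo, A. and Zeitouni, O., *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York, 1998.
8. Bryc, W. and Dembo, A., *Large deviations and strong mixing*, Ann. Inst. H. Poincaré Probab. Statist. 32, 549–569, 1996.
9. Cuneo, N., Jakšić, V., Pillet, C.-A. and Shirikyan, A., *Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces*, arXiv:1712.09038.
10. Chen, W.-K., Dafnis, N. and Paouris, G., *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*, Adv. Math. 280, 643–689, 2015.
11. Merlevède, F., Peligrad, M. and Rio, E., *Bernstein inequality and moderate deviations under strong mixing conditions*, in: High Dimensional Probability V, IMS Collections 5, 273–292, 2009.
12. Ibragimov, I.A. and Rozanov, Yu.A., *Gaussian Random Processes*, Springer, New York, 1978.
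13. Bradley, R.C., *The central limit question under ρ-mixing*, Rocky Mountain J. Math. 17, 95–114, 1987.
14. Helson, H. and Sarason, D., *Past and future*, Math. Scand. 21, 5–16, 1967.
15. Bryc, W. and Smolenski, W., *On the convergence of averages of mixing sequences*, J. Theoret. Probab. 6, no. 3, 1993.
16. Carlen, E.A. and Cordero-Erausquin, D., *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal. 19, 373–405, 2009.
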